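# Smooth Bandit Optimization: Exact Minimax Rates in Hölder Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cumulative regret for an $\alpha$-Hölder reward function on $[0,1]^d$. Liu, Wang and Singh proved the bound $\tilde O(T^{\frac{d+\alpha}{d+2\alpha}})$ for $\alpha>1$ and asked whether growth conditions allow better rates. We give a two-layer algorithm with regret $O(T^{\frac{d+\alpha}{d+2\alpha}})$ for every $\alpha>0$, with no logarithmic factor. We then determine the minimax regret, up to constants, when the $u$-optimal actions have volume $O(u^\beta)$. The same algorithm attains it for every feasible $\beta$ without knowing $\beta$. The exponent of $T$ is $\frac{s+\alpha}{s+2\alpha}$, where $s=d-\alpha\beta$ for $\alpha\le1$. For smoother functions this formula fails: $s$ is a staircase function of $\beta$, and for $\alpha>2$ a logarithmic factor is unavoidable at exactly $d$ values of $\beta$. As a by-product we obtain the exact minimax rate of Matérn kernel bandits for every smoothness.

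## 1 Introduction

In the continuum-armed bandit problem, a learner picks actions $x_1,\dots,x_T$ from a compact domain and receives noisy values of an unknown reward function $f$. Every action is charged its gap to the maximum of $f$. It is therefore not enough to estimate $f$ well: the estimate must be built from actions that are already nearly optimal.

Liu, Wang and Singh (2021) showed how to do this for Hölder exponents $\alpha>1$. They run a misspecified linear bandit in each bin of a fixed partition and let a Meta-algorithm choose among the bins. With their tuning, their main theorem gives regret of order

$$T^{\frac{d+\alpha}{d+2\alpha}}(\ln T)^{\frac{d+6\alpha}{2d+4\alpha}},$$

against a lower bound of order $T^{\frac{d+\alpha}{d+2\alpha}}$. This leaves two questions. The first is whether any logarithm is needed. The second, raised in their conclusion, is how far the regret drops when few actions are nearly optimal. We answer both for all $\alpha$ and $d$.

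### 1.1 Related Works

**Continuum-armed bandits.** The case $\alpha\le1$ goes back to Kleinberg (2005) and Auer et al. (2007). There, running MOSS (Audibert and Bubeck, 2009) on a grid removes the logarithm from the worst-case bound. For general $\alpha$, Paquier et al. (2026) reduce the extra factor to $(\ln T)^{\alpha/(d+2\alpha)}$ in an easier model, where regret is charged to recommended points and not to queries. They also state a matching lower bound, which conflicts with our result (see Section 3.5). For Matérn-$\nu$ kernels, Ma and Scarlett (2026) obtain the exact rate when $\nu<2$ and leave a gap of $\sqrt{\ln T}$ when $\nu\ge2$.

**Growth conditions.** Auer et al. (2007) introduced the volume exponent $\beta$ in dimension one. Zooming (Kleinberg et al., 2008), HOO (Bubeck et al., 2011) and the integral bounds of Potfer and Perchet (2026) adapt to the size of the near-optimal set. These bounds lose logarithms and do not use higher-order smoothness. Shekhar and Javidi (2020) combine local polynomials with adaptive partitions, and Shekhar and Javidi (2022) give instance-dependent bounds for kernel bandits.

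The closest result for general $\alpha$ is by Wang et al. (2018). They obtain simple regret $\tilde O(T^{-\alpha/(2\alpha+d-\alpha\beta)})$ under an additional regularity condition that ties covering numbers of level sets to their volumes. We impose no such condition, and the exponent changes.

**Techniques we build on.** The algorithm uses optimistic tree search (Bubeck et al., 2011; Munos, 2011), barycentric spanners (Awerbuch and Kleinberg, 2008), and elimination under misspecification (Lattimore et al., 2020). Its confidence levels are inspired by MOSS and by the unbalanced variant of Lattimore (2015). The geometric argument follows Yomdin's method of replacing a smooth function by Taylor polynomials and applying Vitushkin-type bounds (Yomdin and Comte, 2004).

### 1.2 Our Contributions

1. We prove an instance-dependent regret bound (Theorem 4). It yields the exact worst-case rate $T^{\frac{d+\alpha}{d+2\alpha}}$ for all $\alpha>0$ (Theorem 5) and closes the Matérn gap for $\nu\ge2$ (Corollary 6).
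2. We prove a sharp bound on the number of near-optimal bins in terms of volume alone (Theorem 7). It gives upper and lower bounds on regret that match up to constants for every feasible growth exponent (Theorems 8 and 9).

Section 2 sets up the problem. Section 3 presents the algorithm and its guarantees, Section 4 treats growth conditions, and Section 5 lists open questions. Proofs are in the Appendix.

## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$, with $\|\cdot\|$ the $\ell_\infty$ norm. Write $f^*=\max f$ and let $g=f^*-f$ be the gap function. The regret is

$$R(T)=\sum_{t=1}^T g(x_t),\qquad T\ge3.$$

A *bin of depth* $j\ge0$ is one of the $2^{jd}$ closed dyadic cubes of side $r_j=2^{-j}$ in $\mathcal X$.

**Definition 1.** Let $l$ be the largest integer strictly below $\alpha$. The space $\Sigma(\alpha,L)$ consists of the $C^l$ functions whose partial derivatives of order $l$ are $(\alpha-l)$-Hölder with constant $L$, and whose degree-$l$ Taylor polynomials $P_x$ satisfy

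$$|f(y)-P_x(y)|\le L\|y-x\|^\alpha\qquad(x,y\in\mathcal X).\tag{1}$$

The first requirement implies the second after multiplying $L$ by $d^l/l!$.

**Assumptions.**

- **G1.** $|f|\le1$ on $\mathcal X$.
- **G2.** $f\in\Sigma(\alpha,L)$, with $\alpha,L>0$ known.
- **G3.** The learner observes $y_t=f(x_t)+\eta_t$, where the $\eta_t$ are i.i.d., centered and $\sigma$-sub-Gaussian, with $\sigma$ known.

Section 4 also uses the following conditions, whose parameters are unknown to the learner.

- **M1 (growth).** $V(u):=\operatorname{vol}\{g\le u\}\le Au^\beta$ for all $u>0$.
- **M2 (interior maxima, optional).** $g\ge\zeta>0$ on the boundary of $\mathcal X$.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $d,\alpha,L,\sigma$, and also on $\beta,A,\zeta$ where M1 or M2 is assumed.

## 3 Meta-algorithm and Analysis

### 3.1 Algorithm Overview

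We keep the two layers of Liu et al. (2021) but let the partition grow adaptively. Each bin carries a set $S$ of surviving actions. The local algorithm estimates $f$ on $S$, playing only inside $S$, and discards actions that look poor. The Meta-algorithm decides which bin to refine next.

The set $S$ may be very thin, so we need an estimator whose accuracy does not depend on its shape. Put

$$D=\binom{d+l}{l},\qquad \epsilon_j=2\max\{1,(D+1)L\}\,r_j^\alpha .$$

**Lemma 2.** *Let $S$ be a nonempty compact subset of a bin of depth $j$. There are at most $D$ points $z_i\in S$ and polynomials $\ell_i$, depending only on $S$ and $l$, such that on $S$*

$$|\ell_i|\le1,\qquad \Big|f-\sum_i f(z_i)\ell_i\Big|\le\epsilon_j/2 .$$

The proof is in Appendix A.1.

### 3.2 The Local Elimination Algorithm

Fix a confidence parameter $\delta\in(0,1]$ and set

$$\lambda=\ln(e/\delta),\qquad K_j=T\epsilon_j^2/\lambda,\qquad p=2^{-d-2\alpha-1}(1-2^{-\alpha}).$$

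> **Algorithm 1 (local elimination).** Input: depth $j$, set $S$, weight $w\in(0,1]$.
>
> 1. Take $z_i,\ell_i$ from Lemma 2.
> 2. Play each $z_i$ exactly $\tau=\big\lceil(1+8\sigma^2D^2)\,\epsilon_j^{-2}\ln\frac{2eD}{p\delta w}\big\rceil$ times. Let $\bar y_i$ be its average reward.
> 3. Set $\hat f=\sum_i\bar y_i\ell_i$. Return $\hat M=\max_S\hat f$ and $S^+=\{x\in S:\hat f(x)\ge\hat M-2\epsilon_j\}$.

The *excess error* of a call is $\xi=(\max_S|\hat f-f|-\epsilon_j)_+$.

**Lemma 3.** *A call takes between $T/K_j$ and $C(T/K_j)\ln(e/w)$ rounds. Conditionally on the history before the call,*

$$\mathbb P(\xi>0)\le p\delta w,\qquad \mathbb E\,\xi\le p\delta w\,\epsilon_j.\tag{2}$$

*With $M=\max_Sf$, we always have*

$$|\hat M-M|\le\epsilon_j+\xi,\qquad \max_{S^+}f\ge M-2\xi,\qquad \min_{S^+}f\ge\hat M-3\epsilon_j-\xi.\tag{3}$$

The proof is in Appendix A.2.

### 3.3 The Rank-Weighted Meta-algorithm

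A *node* is a tuple $(j,Q,S,U,w)$. It consists of a depth, a bin of that depth, a compact set $S\subset Q$, an optimistic index and a weight.

> **Algorithm 2 (Meta-algorithm).** Input: $\alpha,L,\sigma,T,\delta$.
>
> Start with one pending node, the root $(0,\mathcal X,\mathcal X,+\infty,\min\{1,1/K_0\})$, and counters $n_0=n_1=\dots=0$. Repeat until $T$ rounds have been played:
>
> 1. Select and remove a pending node $(j,Q,S,U,w)$ with the largest index $U$.
> 2. Run Algorithm 1 on $(j,S,w)$. Stop if the horizon interrupts the call.
> 3. Increase $n_j$ by one.
> 4. For each bin $Q'\subset Q$ of depth $j+1$ that meets $S^+$, add the pending child
> $$\big(j+1,\ Q',\ S^+\cap Q',\ \min\{U,\hat M+\epsilon_j\},\ n_j/K_j\big).$$

All ties are broken by fixed rules. Lemma 3 gives $n_j\le K_j$, so the weights lie in $(0,1]$.

The weights are the main new feature. The children of the $i$-th node processed at depth $j$ may fail with probability proportional to $i/K_j$. When few bins compete, each is examined with great care. When so many compete that they use up the horizon, most are examined at a confidence level independent of $T$. The number of competitors need not be known in advance.

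#### 3.3.1 Regret Analysis of Algorithm 2

Let $N_j$ be the number of bins of depth $j$ that meet $\{g\le3\epsilon_j\}$. Define $H(x)=x\ln(e/x)$ on $[0,1]$, with $H(0)=0$, and $H(x)=1$ for $x\ge1$. Set

$$\Psi=\sum_{j\ge0}\epsilon_j\,H(N_j/K_j).$$

**Theorem 4.** *Under G1–G3, Algorithm 2 satisfies $\mathbb ER(T)\le CT\Psi$. Moreover, $R(T)\le CT\Psi$ with probability at least $1-\delta$.*

The proof (Appendix A.3) does not condition on all confidence bounds being valid, since many of them may fail. A failure can keep a poor bin alive, and such bins are controlled by a branching inequality. A failure can also discard the maximizer, but by (3) this lowers the best surviving value by at most $2\xi$.

Inserting $N_j\le2^{jd}$ gives the worst-case bound (Appendix A.4).

**Theorem 5.** *Under G1–G3, for every $\alpha>0$, Algorithm 2 satisfies*

$$R(T)\le C\,T^{\frac{d+\alpha}{d+2\alpha}}\big(\ln(e/\delta)\big)^{\frac{\alpha}{d+2\alpha}}$$

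*with probability at least $1-\delta$. With $\delta=1$, it satisfies $\mathbb ER(T)\le CT^{\frac{d+\alpha}{d+2\alpha}}$.*

#### 3.3.2 Anytime Regret Guarantee

Restart the algorithm with $\delta=1$ and horizons $4,8,16,\dots$. The expected-regret bounds of Theorems 5 and 8 grow geometrically along these horizons. They therefore hold without knowledge of $T$, with a larger constant.

### 3.4 Discussion

Theorems 4 and 5 use only two consequences of G2: $f$ is continuous, and on each bin of depth $j$ it is within $Lr_j^\alpha$ of a polynomial of some fixed degree $l$. Matérn spaces have these properties, also for integer smoothness (Appendix A.5).

**Corollary 6.** *For every $\nu>0$, under Gaussian noise, the minimax expected regret over a fixed ball of the Matérn-$\nu$ RKHS on $[0,1]^d$ is $\Theta(T^{\frac{d+\nu}{d+2\nu}})$.*

### 3.5 Comparison with Existing Lower Bounds

Theorem 5 matches the $\Omega(T^{\frac{d+\alpha}{d+2\alpha}})$ bound that Liu et al. (2021) deduce from Wang et al. (2018). That bound is also the case $\beta=0$ of Theorem 9.

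Theorem 3 of the preprint of Paquier et al. (2026) states a lower bound larger by $(\ln T)^{\alpha/(d+2\alpha)}$, for a class of strategies that includes bandit algorithms. For optimization of $f$ itself, this is incompatible with Theorem 5.

The conflict can be checked independently of our proof. For $\alpha\le1$, MOSS on a grid of $n$ points has expected regret $O(\sqrt{nT}+n+Tn^{-\alpha/d})$ (Lattimore and Szepesvári, 2020, Theorem 9.1). At $n\asymp T^{d/(d+2\alpha)}$ this has no logarithm. So that case of their lower bound cannot hold as stated. Their upper bounds are unaffected.

## 4 Adaptation to Unknown Growth

We treat two settings together. In the *general setting* we assume M1 and put $\theta=\min\{\alpha,1\}$. In the *interior setting* we assume M1 and M2 and put $\theta=\min\{\alpha,2\}$.

Near a maximizer, $g$ grows at most like the $\theta$-th power of the distance (Lemma 11). The feasible growth exponents are therefore $0\le\beta\le d/\theta$. For these, define

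$$k=\min\{\lfloor\theta\beta\rfloor,\,d-1\},\qquad \gamma=\alpha\Big(\beta-\frac k\theta\Big),\qquad s=d-k-\min\{\gamma,1\},\tag{4}$$

where $\lfloor\cdot\rfloor$ is the usual integer part. Let $\kappa=1$ if $\alpha>2$ and $\gamma=1$, and let $\kappa=0$ otherwise.

On the interval $[k/\theta,(k+1)/\theta]$, the exponent $s$ starts at $d-k$ and falls with slope $-\alpha$. It reaches $d-k-1$ at $\beta=k/\theta+1/\alpha$ and then stays constant. For $\alpha>2$, we have $\kappa=1$ exactly at the $d$ points where a plateau begins.

### 4.1 The Meta-algorithm under a Growth Condition

**Theorem 7.** *Under G1 and G2, in either setting, $N_j\le C\,2^{js}(j+1)^\kappa$ for all $j\ge0$.*

When $\alpha>\theta$, a bin can meet the near-optimal set in a tiny fraction of its volume, so $N_j$ cannot be bounded by dividing volumes. For $\alpha>2$ we first work in a slice of dimension $k+1$. There, a large enough cluster of near-maximizers forces near-maximizers on a whole interval of radii around one of its points, and these occupy a definite volume. We then pass from slices to the cube by a recursion over scales that loses only a constant. The proof is in Appendix A.6.

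Theorems 4 and 7 give the following, by Lemma 10.

**Theorem 8.** *Under G1–G3, in either setting, Algorithm 2 with $\delta=1$ satisfies*

$$\mathbb ER(T)\le C\,T^{\frac{s+\alpha}{s+2\alpha}}(\ln T)^{\frac{\kappa\alpha}{s+2\alpha}}.$$

*For general $\delta$, the same bound multiplied by $(\ln(e/\delta))^{\frac\alpha{s+2\alpha}}$ holds for $R(T)$ with probability at least $1-\delta$. The algorithm uses none of $\beta,A,\zeta$.*

For example, a unique nondegenerate interior maximum with $\alpha\ge2$ has $\beta=d/2$. It gives expected regret $O(\sqrt T)$ in every dimension.

### 4.2 A Matching Lower Bound and Comparison with Existing Rates

**Theorem 9.** *Fix either setting, together with $d,\alpha,L$, an exponent $\beta\in[0,d/\theta]$ and $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. There are $A_0,\zeta_0,T_0,c>0$ such that the following holds for $A\ge A_0$, $\zeta\le\zeta_0$ and $T\ge T_0$. For every algorithm, some $f$ satisfying G1, G2 and the conditions of the setting has*

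$$\mathbb ER(T)\ge c\,T^{\frac{s+\alpha}{s+2\alpha}}(\ln T)^{\frac{\kappa\alpha}{s+2\alpha}}.$$

The proof is in Appendix A.7. The bound applies to algorithms that know $\beta$, so adapting to $\beta$ costs only a constant factor.

To compare with the exponent $d-\alpha\beta$ of Auer et al. (2007) and Wang et al. (2018), note that

$$s-(d-\alpha\beta)=k(\alpha/\theta-1)+(\gamma-1)_+ .$$

The two agree exactly when $\alpha=\theta$ or $\beta\le1/\alpha$. For $d=2$, $\alpha=4$, $\beta=1/2$, the classical exponent would suggest $\sqrt T$, while the minimax regret is $\Theta(T^{5/9})$. For $d=1$ and $\alpha=4$, the minimax regret is $\Theta(\sqrt{T\ln T})$ at $\beta=1/4$ and $\Theta(\sqrt T)$ at every larger feasible $\beta$.

## 5 Conclusion

A single algorithm attains the minimax regret for Hölder rewards up to constants, both in the worst case and under every feasible growth exponent. For higher-order smoothness, the dependence on that exponent is a staircase.

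Several questions remain. We have not tracked the dependence of the constants on $d$, and the algorithm solves polynomial optimization problems for which we claim no efficient method. We assume smoothness on all of $\mathcal X$, and it would be useful to require it only near the maximizers. Finally, we take $\alpha$ as known. Unknown smoothness has a polynomial cost (Locatelli and Carpentier, 2018; Hadiji, 2019), and we have not determined that cost under M1.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

We use a barycentric spanner. Let $p_1,\dots,p_{D'}$, with $D'\le D$, be polynomials whose restrictions form a basis of the polynomials of degree at most $l$ restricted to $S$. Choose $z_1,\dots,z_{D'}\in S$ to maximize $|\det[p_a(z_i)]|$. The maximum is positive by linear independence.

Let $\ell_i(x)$ be the determinant with $z_i$ replaced by $x$, divided by the original determinant. Maximality gives $|\ell_i|\le1$ on $S$. Cramer's rule gives $P=\sum_iP(z_i)\ell_i$ on $S$ for every $P$ of degree at most $l$.

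By (1), some such $P$ is within $Lr_j^\alpha$ of $f$ on the bin. Hence $|f-\sum_if(z_i)\ell_i|\le(D+1)Lr_j^\alpha\le\epsilon_j/2$ on $S$. ∎

### A.2 Proof of Lemma 3

The bounds on the duration follow from $\lambda\le\ln\frac{2eD}{p\delta w}\le C\lambda\ln(e/w)$ and $\epsilon_j\le\epsilon_0$.

By Lemma 2, $\max_S|\hat f-f|\le\epsilon_j/2+D\max_i|\bar y_i-f(z_i)|$. So for $u\ge0$,

$$\mathbb P(\xi>u\epsilon_j)\le2D\exp\Big(-\frac{\tau(1+2u)^2\epsilon_j^2}{8\sigma^2D^2}\Big)\le p\delta w\,e^{-u}.$$

Taking $u=0$ gives the first part of (2), and integrating over $u$ gives the second.

The first and third parts of (3) follow from $|\hat f-f|\le\epsilon_j+\xi$ on $S$. For the second, let $x^\circ$ maximize $f$ on $S$. If $x^\circ\in S^+$, there is nothing to prove. Otherwise a maximizer $\hat x\in S^+$ of $\hat f$ satisfies

$$f(\hat x)\ge\hat M-\epsilon_j-\xi>\hat f(x^\circ)+\epsilon_j-\xi\ge M-2\xi.\qquad∎$$

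### A.3 Proof of Theorem 4

The function $H$ is concave and nondecreasing, with $H(0)=0$. It is therefore subadditive, and

$$H(x)\ge\min\{x,1\},\qquad H(bx)\le bH(x)\ \ (b\ge1),\qquad H(x)\le H(z)(1+x/z)\ \ (z>0).$$

Call a node *expanded* if its call is completed, and let $n_j$ denote the final value of the counter. Whether a call will be completed is determined when it starts. We may therefore apply (2) call by call to any collection of expanded nodes whose membership is determined at the start of each call.

Put $c_\alpha=(1-2^{-\alpha})^{-1}$ and $a_j=N_j/K_j$. Note that $N_0=1$.

**Step 1: a reference path.** Let $v_0$ be the root. If $v_j$ is expanded, let $v_{j+1}$ be a child whose set contains a maximizer of $f$ over the returned set $S^+$. Let $\xi_j$ be the excess error of $v_j$, with $\xi_j=0$ if $v_j$ does not exist or is not expanded. Set $\Lambda=2\sum_j\xi_j$.

By (3) and induction, both the index of $v_j$ and the maximum of $f$ on its set are at least $f^*-2\sum_{i<j}\xi_i$. Some $v_j$ is pending at every selection. Hence

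$$\text{every selected node has index }U\ge f^*-\Lambda.\tag{5}$$

**Step 2: counting competitive nodes.** Call an expanded node of depth $j$ *competitive* if its index is at least $f^*-\epsilon_j$. Let $G_j$ be the number of these nodes, and $\bar G_j$ the number among them with $\xi>0$. By (2), $\mathbb E\bar G_j\le p\delta\,\mathbb EG_j$.

Consider a competitive node of depth $j+1$. Its parent is competitive, because indices do not increase along a branch. The parent also has $\hat M+\epsilon_j\ge f^*-\epsilon_j$. If the parent has $\xi=0$, then (3) gives $M\ge f^*-3\epsilon_j$, so its bin is counted in $N_j$. Distinct nodes of one depth have distinct bins. Therefore

$$G_{j+1}\le2^d(N_j+\bar G_j).$$

Let $b=2^{d+2\alpha}$ and $X_j=b\bar G_j/K_j$. Since $K_{j+1}=4^{-\alpha}K_j$ and $bp\le1$,

$$G_{j+1}/K_{j+1}\le ba_j+X_j,\qquad \mathbb EX_j\le\delta\,\mathbb EG_j/K_j.$$

Starting from $G_0\le N_0$, induction gives $\mathbb EG_j/K_j\le\bar a_j:=2b\sum_{i\le j}a_i$. In particular $\mathbb EX_j\le\delta\bar a_j$. By subadditivity,

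$$\sum_j\epsilon_jH(\bar a_j)\le2b\sum_iH(a_i)\sum_{j\ge i}\epsilon_j=2bc_\alpha\Psi.$$

We also have $H(G_{j+1}/K_{j+1})\le bH(a_j)+H(\bar a_j)(1+X_j/\bar a_j)$. With $W=\sum_j\epsilon_jH(\bar a_j)X_j/\bar a_j\ge0$, this yields

$$Y':=\sum_j\epsilon_jH(G_j/K_j)\le C\Psi+W,\qquad \mathbb EW\le C\delta\Psi.\tag{6}$$

**Step 3: bounding $\Lambda$.** Let $Y=\sum_j\epsilon_jH(n_j/K_j)$, which is bounded. If $\epsilon_j\ge\Lambda$, then $n_j=G_j$ by (5). The remaining $\epsilon_j$ sum to at most $c_\alpha\Lambda$. Thus

$$Y\le Y'+c_\alpha\Lambda.\tag{7}$$

The weight of $v_0$ is at most $H(a_0)$. For $j\ge1$, the weight of $v_j$ is at most $n_{j-1}/K_{j-1}\le H(n_{j-1}/K_{j-1})$. So (2) gives

$$\mathbb E\Lambda\le2p\delta(\Psi+\mathbb EY)<\infty .$$

Insert (7) and use $2pc_\alpha\le1/2$. With (6), we obtain

$$\mathbb E\Lambda\le4p\delta(\Psi+\mathbb EY')\le C\delta\Psi,\qquad \mathbb EY\le C\Psi.\tag{8}$$

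**Step 4: putting it together.** The root uses at most $CTH(1/K_0)$ rounds. This follows from Lemma 3 if $K_0\ge1$, and is trivial otherwise. Its regret is thus at most $CT\Psi$.

Every other round, including those of an interrupted call, is played by a child of an expanded node. Suppose the parent is the $i$-th expanded node of depth $j$, with excess error $\xi_{j,i}$. The child's index is at most the parent's $\hat M+\epsilon_j$. By (3) and (5), the gap in that round is at most

$$\Lambda+4\epsilon_j+\xi_{j,i}.$$

The children of this parent have weight $i/K_j$. Together they use at most $t_{j,i}=C(T/K_j)\ln(eK_j/i)$ rounds.

For $1\le n\le K$, the inequality $n!\ge(n/e)^n$ gives

$$\sum_{i\le n}\ln(eK/i)\le n\ln(e^2K/n)\le2KH(n/K).$$

Hence $\sum_j\sum_{i\le n_j}\epsilon_jt_{j,i}\le CTY$. By (2) and (8), the variable $\Xi=\sum_j\sum_{i\le n_j}\xi_{j,i}t_{j,i}$ has $\mathbb E\Xi\le C\delta T\Psi$. Using (6) and (7),

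$$R(T)\le CT\Psi+T\Lambda+CTY+\Xi\le CT\Psi+\big[CT(\Lambda+W)+\Xi\big].$$

The bracket is nonnegative and has mean at most $C\delta T\Psi$. Taking expectations proves the first claim, and Markov's inequality proves the second. ∎

### A.4 Proofs of Theorems 5 and 8

**Lemma 10.** *Suppose $N_j\le C2^{js}(j+1)^\kappa$ for some $s\ge0$ and $\kappa\in\{0,1\}$. Then $\Psi\le C\rho^{\alpha/(s+2\alpha)}$, where $\rho=\lambda(\ln T)^\kappa/T$.*

*Proof.* If $\rho\ge1$, use $\Psi\le c_\alpha\epsilon_0$. Otherwise let $J\ge0$ be the largest integer with $2^{J(s+2\alpha)}\rho\le1$. Then $J+1\le C\ln T$, so $N_j/K_j\le C2^{-(J-j)(s+2\alpha)}$ for $j\le J$. Since $H(x)\le4x^{3/4}$,

$$\Psi\le C\epsilon_J\sum_{i\ge0}2^{\alpha i-\frac34(s+2\alpha)i}+\sum_{j>J}\epsilon_j\le C\epsilon_J\le C\rho^{\alpha/(s+2\alpha)}.\qquad∎$$

Theorem 5 follows from Theorem 4 and this lemma with $s=d$ and $\kappa=0$. Theorem 8 follows in the same way, using Theorem 7.

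### A.5 Proof of Corollary 6

A function in the RKHS ball extends to $\mathbb R^d$ as $f(x)=\int e^{i\langle\omega,x\rangle}\varphi(\omega)\,d\omega$, with $\int|\varphi|^2(1+|\omega|)^{2\nu+d}d\omega\le C$. It is continuous and uniformly bounded, so G1 holds after rescaling the rewards.

Fix an integer $l\ge0$ with $l+1>\nu$. On a bin of side $r$, replace $e^{i\langle\omega,x\rangle}$ by its degree-$l$ Taylor polynomial at the center when $|\omega|\le1/r$, and by zero otherwise. Taking real parts gives a polynomial of degree at most $l$. By Cauchy–Schwarz, its error on the bin is at most

$$C\int|\varphi|\min\{1,r|\omega|\}^{l+1}d\omega\le C\Big(\int\frac{\min\{1,r|\omega|\}^{2l+2}}{|\omega|^{2\nu+d}}\,d\omega\Big)^{1/2}=Cr^\nu.$$

So Appendices A.1–A.4 apply with this $l$ and $\alpha=\nu$, which gives the upper bound. The lower bound $\Omega(T^{\frac{d+\nu}{d+2\nu}})$ is due to Scarlett et al. (2017). ∎

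### A.6 Proof of Theorem 7

Write $q=\min\{\alpha,2\}$ and $B=3\epsilon_0$. Then $N_j$ counts the bins of depth $j$ that meet $\{g\le Br_j^\alpha\}$. Let $\tilde P_x=f^*-P_x$ be the Taylor polynomial of $g$ at $x$.

**Lemma 11.** *In either setting, $g(y)\le C(g(x)+\|x-y\|^\theta)$ for all $x,y\in\mathcal X$.*

*Proof.* For $\alpha\le1$ this follows from (1). Let $\alpha>1$. Each $P_x$ is bounded by $1+L$ on $\mathcal X$. By equivalence of norms on polynomials, all derivatives of $f$ of order at most $l$ are bounded by $C$. So $g$ is $C$-Lipschitz, which settles the general setting. It also follows that

$$|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le C\|y-x\|^q.\tag{9}$$

Since $g\ge0$, this implies

$$t\,|\partial_ig(x)|\le g(x)+Ct^q\qquad\text{whenever }t\ge0\text{ and }x\pm te_i\in\mathcal X.\tag{10}$$

In the interior setting, let $t=\|x-y\|$. If all the points $x\pm te_i$ lie in $\mathcal X$, combine (9) and (10). Otherwise $x$ is within $t$ of the boundary, so $\zeta\le g(x)+Ct$. Then $g(x)+t^q\ge c$, and the claim follows from $g(y)\le2$. ∎

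#### A.6.1 The case $\alpha\le2$

Let $r=r_j$. If $\theta=\alpha$, Lemma 11 shows that every counted bin lies in $\{g\le Cr^\alpha\}$. Hence $N_j\le Cr^{\alpha\beta-d}=Cr^{-s}$.

The remaining case is $\theta=1<\alpha\le2$. Say that a bin has *type* $a$ if exactly $a$ of its coordinate intervals contain $0$ or $1$. There are at most $Cr^{-(d-k-1)}\le Cr^{-s}$ bins of type greater than $k$.

Take a counted bin $Q$ of type $a\le k$ and a point $x\in Q$ with $g(x)\le Br^\alpha$. By (10), $|\partial_ig(x)|\le Cr^{\alpha-1}$ in each of the $d-a$ coordinates whose interval avoids the boundary. By (9), we then have $g(y)\le Cr^\alpha$ at every $y\in Q$ with $|y_i-x_i|\le r^\alpha$ in the $a$ boundary coordinates.

These points have volume at least $r^{d-a+\alpha a}$. By M1, the number of counted bins of type $a$ is at most

$$Cr^{-(d-\alpha\beta+(\alpha-1)a)}\le Cr^{-(d-k-\gamma)}\le Cr^{-s}.$$

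#### A.6.2 Counting in a slice

From now on $\alpha>2$. We use the following published result.

**Fact 12** (Wilkie, 1996; van den Dries, 1998, Chapter 3). *Consider a family of subsets of $\mathbb R$ defined by one first-order formula in the ordered real field with exponentiation, as its real parameters vary. There is an integer $h$, depending only on the formula, such that every member is a union of at most $h$ intervals. Points count as intervals.*

A *slice* is a subset of $\mathcal X$ obtained by fixing $m:=d-k-1$ coordinates. It is a unit cube of dimension $k+1$.

**Lemma 13.** *Let $B'=B+2L$. For every slice $F$, the number of bins of depth $j$ that meet $F\cap\{g\le B'r_j^\alpha\}$ is at most*

$$C\Big(1+\sum_{i=1}^j r_i^{-1-k\alpha/\theta}\operatorname{vol}_{k+1}\big(F\cap\{g\le Cr_i^\alpha\}\big)\Big).$$

*Proof.* Let $E$ be a maximal subset of $F\cap\{g\le B'r_j^\alpha\}$ with pairwise distances at least $r_j$. The number of bins is at most $C|E|$, so it suffices to bound $|E|$.

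For $x\in E$, define a set of radii

$$\mathcal R_x=\{t>0:\ \text{some }y\in F\text{ has }\|y-x\|=t\text{ and }\tilde P_x(y)\le(B'+L)t^\alpha\}.$$

Apply Fact 12, treating $x$ and the coefficients of $\tilde P_x$ as parameters. It shows that $\mathcal R_x$ is a union of at most $h$ intervals, with $h$ independent of $f,F,x,j$. By (1), two further properties hold:

- **(a)** $\mathcal R_x$ contains $\|y-x\|$ for every $y\in E\setminus\{x\}$.
- **(b)** For each $t\in\mathcal R_x$, some $y\in F$ with $\|y-x\|=t$ has $g(y)\le(B'+2L)t^\alpha$.

*A cluster produces an interval of radii.* Let $n_*=2\cdot4^{(k+1)h}$. We claim that every $E_0\subset E$ with $n_*$ points contains a point $x$ for which some $t(x)$ satisfies

$$2r_j\le t(x)\le\operatorname{diam}E_0,\qquad [t(x)/2,\,t(x)]\subset\mathcal R_x.\tag{11}$$

By the pigeonhole principle, there are sets $E_0\supset E_1\supset\dots\supset E_h$ with

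$$|E_{a+1}|\ge4^{-(k+1)}|E_a|,\qquad \operatorname{diam}E_{a+1}\le\tfrac14\operatorname{diam}E_a .$$

In particular $|E_h|\ge2$. Pick $x\in E_h$ and put $t_a=\max_{y\in E_a}\|y-x\|$. Then $\frac12\operatorname{diam}E_a\le t_a\le\operatorname{diam}E_a$, so $r_j\le t_{a+1}\le t_a/2$.

By (a), all $h+1$ numbers $t_a$ lie in $\mathcal R_x$, so two of them lie in the same interval. Taking $t(x)$ to be the larger of the two proves (11).

*Selecting clusters with bounded overlap.* While at least $n_*$ points of $E$ remain, choose $n_*$ of them with the smallest diameter. Obtain $x$ and $t(x)$ from (11), and delete $x$. Fewer than $n_*$ points survive this process.

For $1\le i\le j$, let $E^{(i)}$ be the set of deleted points with $r_i<t(x)\le2r_i$. These sets partition the deleted points.

No $n_*$ points of $E^{(i)}$ have diameter at most $r_i$. Indeed, they would all have been available when the first of them, say $x$, was deleted, and this would force $t(x)\le r_i$. It follows that each point of $F$ lies within $3r_i$ of at most $6^{k+1}n_*$ points of $E^{(i)}$.

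*Each interval occupies volume.* Let $x\in E^{(i)}$ and $\omega=r_i^{\alpha/\theta}\le r_i$. The interval in (11) contains at least $r_i/(2\omega)$ radii spaced $\omega$ apart. By the triangle inequality, the corresponding points from (b) are $\omega$-separated.

The open balls of radius $\omega/2$ around these points in $F$ are disjoint, and each has volume at least $(\omega/2)^{k+1}$. They lie within $3r_i$ of $x$. By Lemma 11, $g\le C(r_i^\alpha+\omega^\theta)\le Cr_i^\alpha$ on them. Summing over $x$ and using the overlap bound gives

$$|E^{(i)}|\,r_i\,\omega^k\le C\operatorname{vol}_{k+1}\big(F\cap\{g\le Cr_i^\alpha\}\big).$$

Summing the resulting bounds on $|E^{(i)}|$ proves the lemma. ∎

#### A.6.3 From slices to the cube

For $I\subset\{1,\dots,d\}$, let $\pi_I$ be the projection on the coordinates in $I$. The $0$-dimensional volume of a nonempty set is $1$. The next lemma is a standard estimate of Davenport–Vitushkin type (Davenport, 1951; Yomdin and Comte, 2004).

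**Lemma 14.** *Let $Z=\{y\in Q:P(y)\le a\}$, where $Q$ is a bin and $\deg P\le l$. The number of bins of side $\rho$ that meet $Z$ is at most $C\sum_I\rho^{-|I|}\operatorname{vol}_{|I|}(\pi_IZ)$, with $C$ depending only on $d$ and $l$.*

*Proof.* Put $Z_0=Z$ and $Z_i=Z_{i-1}+[-\rho,\rho]e_i$. The number of bins is at most $\rho^{-d}\operatorname{vol}(Z_d)$.

For $i\in I$, Fact 12 shows that each line in direction $e_i$ meets $\pi_IZ_{i-1}$ in at most $h'$ intervals, where $h'$ depends only on $d$ and $l$. By Fubini's theorem,

$$\operatorname{vol}_{|I|}(\pi_IZ_i)\le\operatorname{vol}_{|I|}(\pi_IZ_{i-1})+2h'\rho\operatorname{vol}_{|I|-1}(\pi_{I\setminus\{i\}}Z_{i-1}).$$

Apply this for $i=d,d-1,\dots,1$. ∎

Define the nondecreasing sequence $\Gamma_j=1+\sum_{i=1}^j2^{i(1-\gamma)}$. By M1 and (4),

$$1+\sum_{i=1}^jr_i^{-1-k\alpha/\theta}\,V(Cr_i^\alpha)\le C\Gamma_j.\tag{12}$$

We will show that

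$$N_j\le C2^{jm}\Gamma_j.\tag{13}$$

If $m=0$, this is Lemma 13 together with (12). Let $m\ge1$. For each bin $Q$ counted in $N_j$, fix $x_Q\in Q$ and put

$$Z_Q=\{y\in Q:\tilde P_{x_Q}(y)\le(B+L)r_j^\alpha\}.$$

By (1), we have $Q\cap\{g\le Br_j^\alpha\}\subset Z_Q\subset\{g\le B'r_j^\alpha\}$.

Let $|I|=m$, and write $F_z$ for the slice $\{x\in\mathcal X:\pi_Ix=z\}$. Lemma 13, Fubini's theorem and (12) give

$$\sum_Q\operatorname{vol}_m(\pi_IZ_Q)=\int_{[0,1]^m}\#\{Q:Z_Q\cap F_z\ne\emptyset\}\,dz\le C\Gamma_j.\tag{14}$$

Let $u\ge1$ be an integer. Every bin counted in $N_{j+u}$ lies in some counted $Q$ and meets $Z_Q$. Apply Lemma 14 to each $Z_Q$ with $\rho=2^{-u}r_j$. There are two kinds of terms:

- A term with $|I|<m$ is at most $2^{u(m-1)}$.
- A term with $|I|\ge m$ is at most $2^{ud}r_j^{-m}\operatorname{vol}_m(\pi_{I'}Z_Q)$, for any $I'\subset I$ of size $m$.

Summing over $Q$ and using (14),

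$$N_{j+u}\le C_12^{u(m-1)}N_j+C2^{ud}2^{jm}\Gamma_j,$$

where $C_1$ does not depend on $u$. Fix $u$ with $2^u\ge2C_1$. Then $b_j=2^{-jm}N_j$ satisfies $b_{j+u}\le b_j/2+C\Gamma_j$, and $b_j\le2^{ud}$ for $j<u$. Since $\Gamma_j$ is nondecreasing, induction gives (13).

Finally, $\Gamma_j$ is $O(2^{j(1-\gamma)})$ if $\gamma<1$, equals $j+1$ if $\gamma=1$, and is bounded if $\gamma>1$. So (13) is the claim of Theorem 7. ∎

### A.7 Proof of Theorem 9

Let $r>0$ be small and $q=\min\{\alpha,2\}$. Constants in this proof do not depend on $r$, $A$ or $\zeta$.

**One-dimensional blocks.** A *block of exponent $b$* is a function $\phi:[0,1]\to[0,C]$ in $\Sigma(\alpha,C)$ with $\operatorname{vol}\{\phi\le u\}\le Cu^b$ for all $u>0$. In the interior setting we also require $\phi(0),\phi(1)\ge c$. We use three kinds. Note that $v\mapsto|v|^q$ is $\alpha$-Hölder smooth on bounded intervals.

*(i) Exponent $1/\theta$, with two zeros.* In the general setting with $\alpha>1$, take $\phi(t)=t(1-t)$. In all other cases $\theta=q$, and we take $\phi(t)=|(t-\frac13)(t-\frac23)|^q$.

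*(ii) Exponent $b\in[0,1/\alpha)$, with at least $r^{\alpha b-1}/4$ zeros spaced $r$ apart.* Let $J$ be the closed interval of length $r^{\alpha b}/2$ centered at $\frac12$, and set

$$\phi(t)=\operatorname{dist}(t,J)^\alpha+r^\alpha\big|\sin\big(\pi(t-\tfrac12)/r\big)\big|^q.$$

By scaling, its Hölder constant is bounded independently of $r$. Its endpoint values are at least $4^{-\alpha}$.

For $r^\alpha\le u\le1$, the sublevel set has length at most $|J|+2u^{1/\alpha}\le3u^b$. For $u<r^\alpha$, it meets at most $Cr^{\alpha b-1}$ periods. Each period contributes at most $Cr(u/r^\alpha)^{1/q}\le Cr(u/r^\alpha)^b$, so the total is again at most $Cu^b$.

*(iii) For $\alpha>2$: exponent $1/\alpha$, with at least $c\ln(1/r)$ zeros that are $r$-separated.* With $v=t-\frac12$, set

$$\phi(t)=|v|^\alpha\sin^2(\pi\log_4|v|),\qquad\phi(\tfrac12)=0.$$

For $v\ne0$ and $a\le l+1$, we have $|\phi^{(a)}|\le C|v|^{\alpha-a}$. This gives $\phi\in\Sigma(\alpha,C)$. The endpoint values are $2^{-\alpha}$, and $\phi$ vanishes at $v=4^{-i}$ for all $i\ge1$.

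On the shell $\frac12\le4^i|v|\le2$, we have $\phi\ge c\,4^{-i\alpha}(4^i|v|-1)^2$. Since $\alpha>2$,

$$\operatorname{vol}\{\phi\le u\}\le C\sum_{i\ge1}4^{-i}\min\{1,(u4^{i\alpha})^{1/2}\}\le Cu^{1/\alpha}.$$

**The base function.** Let $g_0(x)=\sum_{a=1}^d\phi_a(x_a)$. Use $k$ blocks of kind (i) and $d-k-1$ blocks of kind (ii) with $b=0$. The last block is

- of kind (ii) with $b=\gamma/\alpha$, if $\gamma<1$;
- of kind (iii), if $\kappa=1$;
- of kind (i), otherwise.

The exponents sum to at least $\beta$. Since $\{g_0\le u\}\subset\prod_a\{\phi_a\le u\}$, we get $\operatorname{vol}\{g_0\le u\}\le Cu^\beta$. In the interior setting, $g_0\ge c$ on the boundary.

Taking products of zeros gives $r$-separated zeros $z_1,\dots,z_n$ of $g_0$. For small $r$,

$$n\ge\max\{2,\ c\,r^{-s}(\ln(1/r))^\kappa\}.$$

**The alternatives.** Fix a smooth function $\psi$ supported in $[-\frac13,\frac13]^d$, with $0\le\psi\le1=\psi(0)$. Put

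$$f_0=-c_0g_0,\qquad f_i(x)=f_0(x)+\Delta\,\psi\big((x-z_i)/r\big),\qquad \Delta=c_0r^\alpha.$$

For a small enough constant $c_0$, all these functions satisfy G1 and G2. The bumps have disjoint supports.

For $i\ge1$ we have $\max f_i=\Delta$, so the gap function of $f_i$ is at least $c_0g_0$ everywhere. Thus $f_i$ satisfies M1 for $A\ge A_0$ and, in the interior setting, M2 for $\zeta\le\zeta_0$. Outside the support of its own bump, the gap of $f_i$ is at least $\Delta$.

**Change of measure.** This step is the usual one for finitely many arms. Let $T_i$ be the number of rounds played in the $i$-th support, and let $\mathbb P_i$ be the law of the history under $f_i$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\Delta^2\,\mathbb E_0T_i/(2\sigma^2)$. By Pinsker's inequality, Jensen's inequality and $\sum_iT_i\le T$,

$$\frac1n\sum_{i=1}^n\mathbb E_iT_i\le\frac Tn+T\sqrt{\frac{\Delta^2T}{4\sigma^2n}}.$$

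Take $r=c_1\big((\ln T)^\kappa/T\big)^{1/(s+2\alpha)}$ with $c_1\le1$. For large $T$ we have $\ln(1/r)\ge c\ln T$, so $\Delta^2T/n\le Cc_1^{s+2\alpha}$. Choose $c_1$ so that this is at most $\sigma^2/4$.

The average above is then at most $3T/4$. Hence some $f_i$ has expected regret at least

$$\frac{\Delta T}{4}=c\,T^{\frac{s+\alpha}{s+2\alpha}}(\ln T)^{\frac{\kappa\alpha}{s+2\alpha}}.\qquad∎$$

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, R. Ortner and C. Szepesvári. Improved rates for the stochastic continuum-armed bandit problem. *COLT*, 2007.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.
- S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. *JMLR* 12, 2011.
- H. Davenport. On a principle of Lipschitz. *J. London Math. Soc.* 26, 1951.
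- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS 17*, 2005.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021. arXiv:2012.06076.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
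- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*, 2011.
- T. Paquier, A. B. Tsybakov, F. Portier and M. M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.
- M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- S. Shekhar and T. Javidi. Multi-scale zero-order optimization of smooth functions in an RKHS. arXiv:2005.04832, 2020.
- S. Shekhar and T. Javidi. Instance dependent regret analysis of kernelized bandits. *ICML*, 2022.
- Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. *NeurIPS*, 2018.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
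- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
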